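# The Limits of Verifying Synthetic Data without an Oracle: A Sharp Threshold from Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing real data with samples from a generator fitted to them can cost accuracy. El Firdoussi et al. (2024) analyzed the pruning of wrong labels by an external verifier, for a Gaussian generator fitted to $n$ real samples in dimension $p$, and left the verification of features open. We determine how far feature verification can go when it relies on the mixed data alone.

For equal numbers of real and synthetic samples, there is a sharp threshold at $n=p^2/16$. At and above it, no verifier beats chance. Moreover, least squares on the unpruned mixture is asymptotically minimax among linear classifiers, at $5/4$ times the excess error of training on the real samples. Below it, a polynomial-time method beats chance and lowers this factor to at most $1+4n/p^2$. For mostly synthetic mixtures, the verification threshold tends to $n=p^2/4$.

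## 1 Introduction

Training corpora increasingly contain the output of earlier models, and retraining on them can degrade performance (Shumailov et al., 2023). A common remedy is to prune the data with a verifier. Theoretical studies usually give this verifier outside knowledge, such as noisy access to the true labels (Feng et al., 2024).

El Firdoussi et al. (2024) pointed out that features are also imperfect. Their generator estimates a covariance matrix from $n$ real samples, and the estimate is inconsistent when $n$ is comparable to $p$. They study a least-squares classifier trained on real data together with label-verified synthetic data. They regard feature noise as irrelevant once $p/n\to0$, and they propose feature verification as future work.

We ask how much their classifier can be improved once every label is correct. We take feature verification to mean deciding which samples came from the generator. The verifier sees a shuffled pool with no source tags, and it does not know the true mean or covariance.

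Such a verifier can succeed far beyond the proportional regime. Synthetic samples inherit the sampling error of the real ones, so the second moments of the two groups agree *too well*. There are about $p^2/2$ such moments, and their agreement reveals the partition until $n$ reaches a constant multiple of $p^2$.

**Summary of contributions.**

- We construct a spectral verifier and an improved classifier for every mixing proportion.
- We prove a lower bound for all verifiers and all methods of learning a linear classifier. For balanced mixtures, it meets the construction at $n=p^2/16$.
- We locate the verification threshold at $n=p^2/4$ when the real fraction tends to zero.
- In the proportional regime of El Firdoussi et al., we identify every synthetic sample.

## 2 Related Work

Gerstgrasser et al. (2024) and Dey and Donoho (2024) showed that pooling successive generations of equal size inflates the risk by $1+\frac14+\frac19+\cdots$. Amin et al. (2026) improve on uniform pooling by weighting samples according to the round in which they arrived. Turgeman and Tirer (2026) quantify the gain that a perfect detector would bring. These calculations concern specified estimators. We determine when the first factor, $5/4$, is unavoidable for *every* learner without source information. Yi et al. (2025) study a complementary setting in which the verifier has outside knowledge.

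Axelrod et al. (2020) used the excess correlation between fitted samples and their training set in the study of sample amplification. Their verifier knows the true distribution and tests the dataset as a whole. Ours must find a hidden partition without that knowledge.

Our problem behaves like a negatively spiked Wishart model. For that model, the eigenvalue and eigenvector formulas go back to Baik and Silverstein (2006) and Paul (2007). Second-moment lower bounds for spiked models were developed by Perry et al. (2018) and Banks et al. (2018), and we follow their strategy. Their theorems do not apply directly, because our matrix consists of dependent quadratic features of the data. The bound on classification error also needs a separate argument: it depends on log-likelihood changes of order $p$, while the second-moment calculation only resolves order $p^2$.

The closest work is El Firdoussi et al. (2024), whose generator and classifier we adopt. Their fixed-point system assigns different resolvent statistics to real and synthetic samples, which suggested using such statistics for verification. We do not use their asymptotic formulas. We retain the error in the fitted mean and the dependence between the generator and the real training samples.

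## 3 Theoretical Setup

**Real data.** A sample has a uniform label $\ell\in\{\pm1\}$ and features $x\sim\mathcal N(\ell\mu,\Sigma)$. We work with the signed vector $u=\ell x\sim\mathcal N(\mu,\Sigma)$, which is independent of $\ell$. Both $\mu$ and $\Sigma\succ0$ are unknown. Put $\theta^2=\mu^\top\Sigma^{-1}\mu$.

**Generative model.** The generator computes the empirical mean $\hat\mu$ and covariance $\hat C$ of the $n$ real signed vectors. All empirical covariances are normalized by the sample size.

**Synthetic data.** The generator produces $m$ correctly labeled samples, whose signed vectors are i.i.d. $\mathcal N(\hat\mu,\hat C)$ given the real data. The $N=n+m$ signed vectors are shuffled into a pool $U\in\mathbb R^{p\times N}$, with empirical mean $\bar u$ and covariance $C$. Let $S$ be the set of real indices, and write
$$\pi=\frac nN,\qquad \beta=1-\pi,\qquad s=\frac{\mathbf 1_S-\pi\mathbf 1}{\sqrt{N\pi\beta}} .$$
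Thus $s$ is a unit vector orthogonal to $\mathbf 1$.

**Objective.** A *blind* procedure is any function, possibly randomized, of $U$ and $n$. A verifier outputs $q\in\{0,1\}^N$. It keeps a fraction $\phi=\frac1n\sum_{i\in S}q_i$ of the real samples and a fraction $\rho=\frac1m\sum_{i\notin S}q_i$ of the synthetic ones. Chance performance means $\phi-\rho\to0$.

A learner outputs a classifier $\operatorname{sign}(w^\top x)$. We measure its excess test error by
$$\mathcal R(w)=\frac{\Phi(\theta)-\Phi\big(w^\top\mu/\sqrt{w^\top\Sigma w}\big)}{\frac{(1+\theta^2)\Phi'(\theta)}{2\theta}\cdot\frac pn},$$
where $\Phi$ is the standard normal distribution function. Without regularization, the classifier of El Firdoussi et al. on the whole pool is a positive multiple of $w_{\rm pool}=C^{-1}\bar u$. On the real samples alone, it is a positive multiple of $w_{\rm real}=\hat C^{-1}\hat\mu$.

## 4 Main Results

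Let $d=p(p+1)/2$. Limits of random quantities are in probability.

**Assumption 4.1 (Growth rate).** As $p\to\infty$: 1) $\pi\in(0,1)$ is fixed, 2) $\theta\to\theta_0\in(0,\infty)$, and 3) $N/d\to c\in(0,\infty)$.

**Role of the assumptions.** Condition 3) makes the pool size comparable to the number of parameters of the generator. Lemma A.3 shows that
$$\mathcal R(w_{\rm real})\to1,\qquad \mathcal R(w_{\rm pool})\to1+\pi\beta .$$
In this regime, inspecting samples one at a time is useless. Given $(\hat\mu,\hat C)$, a whitened real sample consists of $p$ coordinates of a uniform point on a sphere in $\mathbb R^{n-1}$. Its law is within total variation $O(p/n)$ of the synthetic law (Diaconis and Freedman, 1987).

### 4.1 General Mixtures: A Construction and a Lower Bound

Whiten the pool by $y_i=C^{-1/2}(u_i-\bar u)$. Define
$$\xi(y)=\frac{yy^\top-I}{\sqrt2},\qquad \Xi=[\xi(y_1),\dots,\xi(y_N)],\qquad K=\frac1d\,\Xi^\top\Xi ,$$
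where symmetric matrices are viewed as vectors in $\mathbb R^d$ with the Frobenius inner product. We have $K\mathbf 1=0$. Let $v$ be a unit eigenvector for the *smallest* eigenvalue of $K$ on $\mathbf 1^\perp$.

**Theorem 4.2 (Blind verification).** Suppose Assumption 4.1 holds and $c<\beta^2$. There are polynomial-time blind procedures with the following guarantees for every sequence $(\mu,\Sigma)$.

1. The sign of $v$ can be chosen so that $\langle v,s\rangle\to\omega:=\sqrt{\dfrac{\beta^2-c}{\beta(\beta-c)}}$.
2. A verifier has $\phi-\rho$ bounded below by a positive constant, with probability tending to one.
3. A learner has $\mathcal R(w)\le1+\pi c/\beta+o_P(1)$, strictly improving on $1+\pi\beta$.

To see the mechanism, compare the averages of a standardized quadratic feature over the two groups. For an arbitrary fixed partition, the difference has variance about $1/n+1/m$. For the true partition, it has variance about $1/m$, which is smaller by the factor $\pi$. The $d$ rows of $\Xi$ therefore behave like samples with covariance $I-\beta ss^\top$.

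For the lower bound, let $\mathrm{kl}$ denote binary relative entropy. For $-\min(\pi/\beta,\beta/\pi)\le r\le1$, put
$$\Lambda(r)=-\frac1{2c}\log(1-\beta^2r^2)-\pi\,\mathrm{kl}(\pi+\beta r\,\|\,\pi)-\beta\,\mathrm{kl}(\pi-\pi r\,\|\,\pi).$$
Let $\Pi$ be the prior
$$\Sigma^{-1}\sim\mathrm{Wishart}(\nu,I/\nu),\qquad \mu\mid\Sigma\sim\mathcal N(0,\Sigma/\kappa),\qquad \nu=\lceil p^{5/4}\rceil,\quad\kappa=p/\theta_0^2 .$$
Under $\Pi$, we have $\theta\to\theta_0$ and $\|\Sigma-I\|=O_P(p^{-1/8})$.

**Theorem 4.3 (Lower bound).** Suppose conditions 1) and 3) hold, $(\mu,\Sigma)\sim\Pi$, and $\Lambda(r)<0$ for all $r\ne0$. Then every blind verifier has $\phi-\rho\to0$, and every blind learner has
$$\mathcal R(w)\ge1+\pi\beta-o_P(1).$$

This bound allows unlimited computation and covers pruning, reweighting, regularization and changes of loss. It gives a minimax bound over a vanishing neighborhood of the isotropic model of El Firdoussi et al. For affine-invariant verifiers, performance does not depend on $(\mu,\Sigma)$, so the conclusion also holds at $\Sigma=I$.

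### 4.2 Balanced Mixtures: The Threshold $p^2/16$

**Corollary 4.4.** Let $m=n$ and $n/p^2\to x\in(0,\infty)$.

- If $x<1/16$, polynomial-time blind procedures beat chance and attain $\mathcal R(w)\le1+4x+o_P(1)$.
- If $x\ge1/16$, then under $\Pi$ no blind verifier beats chance, and every blind learner has $\mathcal R(w)\ge5/4-o_P(1)$.

Thus least squares on the unpruned pool is asymptotically minimax **if and only if $x\ge1/16$**.

### 4.3 Mostly Synthetic Mixtures: The Threshold $p^2/4$

**Corollary 4.5.** Let $n/p^2\to x\in(0,\infty)$ and $\delta\in(0,1)$. The following hold for all sufficiently small fixed $\pi$, depending on $x$ and $\delta$.

- If $x<1/4$, then for every $(\mu,\Sigma)$ an exhaustive-search blind verifier has $\phi-\rho\ge1-\delta$ with probability tending to one.
- If $x>1/4$, the conclusions of Theorem 4.3 hold.

Here verification passes from nearly perfect to useless. Our spectral guarantee only reaches $x<\pi\beta^2/2$.

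### 4.4 Proportional Regime: Exact Separation

Let $H$ be the orthogonal projector onto the span of $\mathbf 1$ and the rows of $U$. Its diagonal entries are the leverage scores.

**Theorem 4.6.** Fix $\pi\in(0,1)$, and let $N\to\infty$ with $N\sqrt{\log N}=o(p^{3/2})$. For every $(\mu,\Sigma)$, with probability tending to one, the $n$ largest leverage scores belong exactly to the real samples.

In particular, when $n\asymp m\asymp p$, a blind learner can reproduce any procedure that uses source tags.

## 5 Conclusion and Limitations

Without an oracle, feature verification in this model is possible up to a sample size quadratic in the dimension. For balanced mixtures, one threshold governs both verification and the improvement of least squares, and a polynomial-time method reaches it.

We do not determine the threshold for every $\pi$, or the optimal error below it. We treat one generation with correct labels, and the generator is fitted to all real samples in the pool. The lower bound does not cover procedures that are told $\Sigma$ exactly. The results are asymptotic, and we report no experiments.

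# Appendix

## A Useful Lemmas

**Notation.** Until Appendix D, $N\asymp p^2$ and $\epsilon=\sqrt{p/N}\asymp p^{-1/2}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants may depend on $\pi,c,\theta_0$. "Whp" means with probability tending to one. We often use that the mean and covariance of order $N$ standard Gaussian vectors are whp within $O(\epsilon)$ of $0$ and $I$.

Let $Z=[z_1,\dots,z_N]$ have i.i.d. $\mathcal N(0,I_p)$ columns. The vectors $\xi_i=\xi(z_i)$ are centered and isotropic. Put $W=[\xi_1,\dots,\xi_N]$ and $K_0=W^\top W/d$.

**Lemma A.1 (Bryson et al., 2021; Kogan et al., 2024).** Let $c<1$, and let $W_{\ne}$ have columns $(z_{ij}z_{ik})_{j<k}$. The spectral distribution of $W_{\ne}^\top W_{\ne}/d$ converges to the Marchenko–Pastur law $\mathrm{MP}_c$. Its extreme eigenvalues converge to $\lambda_\pm=(1\pm\sqrt c)^2$.

The matrix $W$ adds to $W_{\ne}$ a block $W_=$ of $p$ rows with i.i.d. entries, and $\mathbb E\|W_=W_=^\top/N-I\|_F^2=O(1)$. Hence $K_0$ has the same limiting law, $\|K_0\|=O_P(1)$, and $\lambda_{\min}(K_0)\ge\lambda_--o_P(1)$.

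**Lemma A.2 (Deterministic equivalent).** Let $c<1$. Let $a,b\in\mathbb R^N$ be deterministic with entries $O(N^{-1/2})$, and let $\varphi$ be continuous near $[\lambda_-,\infty)$. Then
$$a^\top\varphi(K_0)b-\langle a,b\rangle\int\varphi\,d\mathrm{MP}_c\to0 .$$

*Proof.* By polarization and the spectral bounds above, it suffices to treat $G=(K_0-\lambda)^{-1}$ for nonreal $\lambda$. Let $g(\lambda)=\int(x-\lambda)^{-1}d\mathrm{MP}_c(x)$. Superscripts indicate deleted samples.

The Gaussian Poincaré inequality gives $\operatorname{Var}(\xi_i^\top A\xi_i)=O(p^3\|A\|^2)$. Also,
$$G_{ii}^{-1}=-\lambda\Big(1+\xi_i^\top\big(W^{(i)}W^{(i)\top}/d-\lambda\big)^{-1}\xi_i/d\Big).$$
Deleting a sample changes the trace of the resolvent by $O(1)$. So the $G_{ii}$ agree up to $o(1)$ in $L^2$, and Lemma A.1 gives $G_{ii}\to g(\lambda)$ in $L^2$.

Let $\mathsf r=WGb/\sqrt d$ and $\zeta_i=\xi_i^\top\mathsf r^{(i)}/\sqrt d$. Block inversion gives
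$$(Gb)_i=G_{ii}(b_i-\zeta_i),\qquad \mathsf r-\mathsf r^{(i)}=(b_i-\zeta_i)\,WGe_i/\sqrt d .$$
The norm $\|WG\|/\sqrt d$ is deterministically bounded. Isotropy therefore gives $\mathbb E|\zeta_i|^2=O(N^{-1})$ and $\mathbb E|\zeta_i-\zeta_i^{(j)}|^2=O(N^{-2})$. For $i\ne j$, centering gives
$$\mathbb E\,\zeta_i\overline{\zeta_j}=\mathbb E\,(\zeta_i-\zeta_i^{(j)})\overline{(\zeta_j-\zeta_j^{(i)})}=O(N^{-2}).$$
Thus $\sum_ia_i\zeta_i\to0$, and $a^\top Gb=g(\lambda)\langle a,b\rangle+o_P(1)$. ∎

**Lemma A.3 (From moments to test error).** Let $(\tilde\mu,\tilde C)$ be affine-equivariant estimates, possibly depending on $S$. At $\Sigma=I$, put $e=\tilde\mu-\mu$ and $E=\tilde C-I$. Suppose $\|E\|\to0$ and, for a constant $F$,
$$\|e\|^2\le(F+o_P(1))\,p/n,\qquad\|E\|_F^2\le(F+o_P(1))\,p^2/n .$$
Then $\mathcal R(\tilde C^{-1}\tilde\mu)\le F+o_P(1)$. Moreover, $\mathcal R(w_{\rm real})\to1$ and $\mathcal R(w_{\rm pool})\to1+\pi\beta$.

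*Proof.* By equivariance, take $\Sigma=I$. The law of $(e,E)$ is rotation invariant and does not depend on $\mu$. We may therefore take $\mu$ independent of $(e,E)$ and uniform on the sphere of radius $\theta$. Now
$$\tilde C^{-1}\tilde\mu=\mu+(I+E)^{-1}(e-E\mu).$$
Chebyshev's inequality on the sphere gives
$$\|e-E\mu\|^2=\|e\|^2+\theta^2\|E\|_F^2/p+o_P(1/p).$$
A classifier at a small angle $\vartheta$ from $\mu$ has excess error $(1+o(1))\theta\Phi'(\theta)\vartheta^2/2$. This proves the bound.

Equality holds if the two displayed hypotheses are equalities and $\operatorname{tr}E=o_P(\sqrt p)$, because then $\mu^\top(e-E\mu)=o_P(\epsilon)$. The real moments satisfy these conditions with $F=1$. Pooling adds conditionally centered fluctuations with variance factor $m/N^2=\pi\beta/n$ in place of $1/n$, which gives $F=1+\pi\beta$. ∎

## B Random Matrix Analysis of the Spectral Verifier

We prove Theorem 4.2. By affine invariance, we compute moments and eigenvectors at $\mu=0$, $\Sigma=I$. Fix $S$. Write $u_i=z_i$ on $S$ and $u_i=\hat\mu+\hat C^{1/2}z_i$ off $S$. Define
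$$Ba=a+\frac{\langle\mathbf 1_{S^c},a\rangle}{n}\mathbf 1_S,\qquad f=\frac{\mathbf 1_S}{\sqrt n},\qquad t=-\frac{\mathbf 1_{S^c}}{\sqrt m}.$$
Then $B$ maps $\mathbf 1^\perp$ onto $f^\perp$ and fixes $\{f,t\}^\perp$. It also satisfies
$$Bs=\sqrt\pi\,t,\qquad \sqrt n\,B\mathbf 1/N=f-\sqrt\beta\,Bs .$$

### B.1 Reduction to independent features

Call a quantity *even* if it depends only on the matrices $z_iz_i^\top$. Given these, the signs of the $z_i$ are independent and uniform. Whp, $\|z_i\|^2=(1+o(1))p$ and $\langle z_i,z_j\rangle^2=O(p\log p)$ for all $i\ne j$. Chebyshev's inequality over the signs then gives
$$\|Za\|^2=(1+o_P(1))\,p\|a\|^2\qquad\text{for each even }a.\tag{1}$$

Let $M=\frac1n\sum_{i\in S}z_iz_i^\top$. Put $u_i^{\rm e}=z_i$ on $S$ and $u_i^{\rm e}=M^{1/2}z_i$ off $S$. Let $C^{\rm e}=\frac1N\sum_iu_i^{\rm e}u_i^{{\rm e}\top}$ and $y_i^{\rm e}=(C^{\rm e})^{-1/2}u_i^{\rm e}$. Build $\Xi^{\rm e},K^{\rm e},v^{\rm e}$ from the $y_i^{\rm e}$ as in Section 4.1. These three objects are even.

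Off $S$, we have
$$\xi(u_i^{\rm e})=M^{1/2}\xi_iM^{1/2}+W\mathbf 1_S/n .$$
Since $\|W\|=O_P(\sqrt N)$ and $\|M-I\|=O_P(\epsilon)$, uniformly in $a$,
$$\Big\|\sum_ia_i\xi(u_i^{\rm e})-WBa\Big\|_F=O_P(\epsilon\sqrt N)\|a\|.\tag{2}$$
For $a\perp\mathbf 1$, the matrix $\Xi^{\rm e}a$ is the sum in (2) multiplied on both sides by $(C^{\rm e})^{-1/2}=I+O_P(\epsilon)$.

Next, $\|\hat C-M\|_F$ and $\|C-C^{\rm e}\|_F$ are $O_P(\epsilon^2)$. On each group $J\in\{S,S^c\}$, it follows that
$$y_i=(I+A_J)y_i^{\rm e}+b_J+b_J',\qquad \|A_J\|_F+\|b_J'\|=O_P(\epsilon^2),$$
where $b_S=-ZB\mathbf 1/N$ and $b_{S^c}=-Z\mathbf 1_{S^c}/N$. Expanding $y_iy_i^\top$ and using $\epsilon^2\sqrt N=O(1)$ gives
$$\|\Xi-\Xi^{\rm e}-\Delta\|=O_P(1),\qquad \Delta a=\frac1{\sqrt2}\sum_J\sum_{i\in J}a_i\big(b_Jy_i^{{\rm e}\top}+y_i^{\rm e}b_J^\top\big).\tag{3}$$
We have $\|\Delta\|=O_P(\epsilon\sqrt N)$. Hence, as forms on $\mathbf 1^\perp$, both $K$ and $K^{\rm e}$ equal $B^\top K_0B+o_P(1)$ in operator norm.

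### B.2 The isolated eigenvector

Fix $0<\lambda<\lambda_-$. Under $x=Ba$, the form $B^\top K_0B-\lambda$ on $\mathbf 1^\perp$ becomes
$$K_0-\lambda-\lambda(\beta/\pi)tt^\top\qquad\text{on }f^\perp .$$
Whp, the compression of $K_0-\lambda$ to $f^\perp$ is positive definite. Its inverse is $G-Gff^\top G/(f^\top Gf)$, where $G=(K_0-\lambda)^{-1}$. By Lemma A.2, the form whp has one negative eigenvalue if $\lambda g(\lambda)>\pi/\beta$, and none if $\lambda g(\lambda)<\pi/\beta$.

With $\chi=\lambda g(\lambda)$, the Marchenko–Pastur equation reads
$$\lambda=\frac{\chi}{1+\chi}-c\chi .$$
On $(0,\lambda_-)$, $\chi$ increases from $0$ to $c^{-1/2}-1$. Since $c<\beta^2$, it reaches $\pi/\beta$ at $\lambda_*=\pi(1-c/\beta)$. Therefore the smallest eigenvalue of $K$ on $\mathbf 1^\perp$ tends to $\lambda_*$, and the others are at least $\lambda_--o_P(1)$. The same holds for $K^{\rm e}$.

For now, orient $v$ and $v^{\rm e}$ toward $s$. With $x=Bv$, the eigenvector equation gives
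$$(K_0-\lambda_*)x=\lambda_*(\beta/\pi)\langle t,x\rangle t+(f^\top K_0x)f+o_P(1).$$
Multiply by $f^\top G$, with $G$ evaluated at $\lambda_*$. Since $f^\top x=0$, Lemma A.2 yields
$$f^\top K_0Bv\to0,\qquad x=\langle t,x\rangle\,Gt/g(\lambda_*)+o_P(1).\tag{4}$$
We have $\|x\|^2=1-\beta\langle v,s\rangle^2$ and $\langle t,x\rangle=\sqrt\pi\langle v,s\rangle$. Also $\|Gt\|^2\to g'(\lambda_*)$, and differentiating the Marchenko–Pastur equation gives $g'(\lambda_*)/g(\lambda_*)^2=\beta^2/(\beta^2-c)$. Taking norms in (4) proves $\langle v,s\rangle\to\omega$.

### B.3 Choosing the sign from the data

Delete the last $k=\lceil\log p\rceil$ coordinates. The remaining pool $U'$ follows the same model in dimension $p-k$. Define $d',K',v',H'$ from it, with either sign for $v'$.

After a rotation, its whitened vectors are the first $p-k$ coordinates of the $y_i$. Thus $d'K'\preceq dK$, and $v^\top K'v\le\lambda_*+o_P(1)$. The spectral gap of $K'$ forces $|\langle v,v'\rangle|\to1$.

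We show that
$$T=\sum_iv_i'(H_{ii}-H_{ii}')$$
whp has the sign of $\langle v',s\rangle$. Choosing $v$ so that $T\langle v,v'\rangle>0$ then proves part 1. All these objects are invariant under lower-triangular affine maps, so we may still take $\mu=0$ and $\Sigma=I$.

Condition on $U'$, and put $X=[\mathbf 1,U'^\top]$. Let $P$ be the residual projector for regression on $X$ within $S$, extended by zero off $S$. Let $P'=(I-H')\operatorname{diag}(\mathbf 1_{S^c})$. The generator draws the deleted coordinates from their regression fitted on $S$. Their residuals after regression on the whole of $X$ are therefore
$$R=PE+P'E'\hat\Sigma^{1/2},\qquad\hat\Sigma=E^\top PE/n,$$
where $E,E'$ are independent standard Gaussian $N\times k$ matrices. Moreover, $H-H'=R(R^\top R)^{-1}R^\top$.

Whp, the normalized Gram matrices of $X$ on both groups are $I+o(1)$, and every row of $X$ has squared norm $(1+o(1))p$. Uniformly in $i$, this gives
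$$P_{ii}=\mathbf 1_{i\in S}(1-\epsilon^2/\pi)+o(\epsilon^2),\qquad (P'P'^\top)_{ii}=\mathbf 1_{i\notin S}(1-2\epsilon^2)+\beta\epsilon^2+o(\epsilon^2).$$
Since $\mathbb E\hat\Sigma=(1-\epsilon^2/\pi+o(\epsilon^2))I$, row $i$ of $R$ has covariance $\sigma_i^2I$, where
$$\sigma_i^2=1+\epsilon^2(\beta-1/\pi)-2\epsilon^2\mathbf 1_{i\notin S}+o(\epsilon^2).$$

For a diagonal $V$ with $\|V\|_F=1$, expand $R^\top VR$ into Gaussian quadratic forms. Their coefficient matrices $PVP$, $PVP'$ and $P'^\top VP'$ have Frobenius norm at most $1$ and trace at most $\sqrt N$ in absolute value. Also $\|\hat\Sigma-\mathbb E\hat\Sigma\|_F=O_P(k/\sqrt N)$ and $\operatorname{Var}\operatorname{tr}\hat\Sigma\le2k/n$. Conditioning first on $E$, we find that $R^\top VR$ deviates from its mean by $O_P(k)$ in Frobenius norm, and its trace deviates by $O_P(\sqrt k)$.

Taking $V=I/\sqrt N$ gives $\|R^\top R/N-I\|_F=O_P(k/p)$. Taking $V=\operatorname{diag}(v')$ and using $v'\perp\mathbf 1$ then gives
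$$NT=k\epsilon^2\sqrt N\,\big(2\sqrt{\pi\beta}\,\langle v',s\rangle+o_P(1)\big)+O_P(\sqrt k).$$
The first term dominates, because $\epsilon^2\sqrt N\asymp1$ and $|\langle v',s\rangle|\to\omega$. This proves part 1.

For part 2, clip $\sqrt Nv_i/A$ to $[-1,1]$, obtaining $\tau_i$, and keep sample $i$ independently with probability $(1+\tau_i)/2$. The clipped coordinates of $v$ have total absolute mass at most $\sqrt N/A$. Hence
$$\phi-\rho=\frac{\langle q,s\rangle}{\sqrt{N\pi\beta}}\ge\frac{\omega-O(1/A)}{2A\sqrt{\pi\beta}}-o_P(1).$$
A large constant $A$ suffices.

### B.4 Test error

Put $\omega'=\omega(1-c/\beta)$. The learner outputs $\tilde C^{-1}\tilde\mu$, where
$$\tilde\mu=\bar u+\omega'\sqrt{\beta/n}\;Uv,\qquad \tilde C=C^{1/2}\Big(I+\operatorname{clip}\big(\omega\sqrt{2\beta/n}\;\Xi v\big)\Big)C^{1/2}.$$
Here $\operatorname{clip}$ truncates eigenvalues to $[-p^{-1/4},p^{-1/4}]$. By B.3, we may analyze $v$ oriented toward $s$, which makes both estimates affine equivariant.

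**Covariance.** Clearly $\|\tilde C-I\|\to0$. Clipping is the Frobenius projection onto a convex set that whp contains $C^{-1}-I$. It therefore cannot increase the distance to that matrix. By (2) and (3),
$$\|\tilde C-I\|_F\le\sqrt{2/n}\,\big\|W\big(f-\sqrt\beta\,B(s-\omega v)\big)\big\|_F+o_P(1).$$
The cross term with $f$ vanishes by Lemma A.2 and (4), and $s^\top Ks\to\pi$. Hence
$$\frac n{p^2}\|\tilde C-I\|_F^2\le1+\beta(\pi-\lambda_*\omega^2)+o_P(1)=1+\frac{\pi c}\beta+o_P(1).$$

**Mean.** We first replace $v$ by the even vector $v^{\rm e}$. By (1), $\|\Delta v^{\rm e}\|_F=O_P(\epsilon\sqrt p)=O_P(1)$. For the even matrix $A=\Xi^{\rm e}v^{\rm e}$, averaging over the signs gives
$$\mathbb E_{\rm signs}\|Ab_J\|^2\le O(N^{-2})\|A\|_F^2\|Z\|^2=O_P(1).$$
Thus $\|\Delta^\top A\|=O_P(\sqrt N)$. By (3), $\|(K-K^{\rm e})v^{\rm e}\|=O_P(N^{-1/2})$. The spectral gap gives $\|v-v^{\rm e}\|=O_P(N^{-1/2})$, so $\|U(v-v^{\rm e})\|=O_P(1)$.

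For every $a$, we have $Ua=ZBa+(\hat C^{1/2}-I)\sum_{i\notin S}a_iz_i$. Apply (1) with $a=\mathbf 1/N+\omega'\sqrt{\beta/n}\,v^{\rm e}$ to obtain
$$\frac np\|\tilde\mu\|^2=\big\|f-\sqrt\beta\,B(s-\omega'v^{\rm e})\big\|^2+o_P(1)\to1+\pi\beta(1-\omega\omega')=1+\frac{\pi c}\beta .$$
Lemma A.3 proves part 3. ∎

## C Analysis of the Lower Bound

Let $(\mu,\Sigma)\sim\Pi$. For any $n$-subset $S$, let $\hat\mu_S,\hat C_S$ be its empirical moments. Put $h_S=\hat\mu_S-\bar u$ and $D_S=\hat C_S-C$. Then
$$h_S=\sqrt{\beta/n}\;Us,\qquad D_S=\sqrt{\beta/n}\sum_is_i(u_i-\bar u)(u_i-\bar u)^\top-h_Sh_S^\top.\tag{5}$$
For the true $S$, writing the synthetic samples as $\hat\mu+\hat C^{1/2}z_i$ gives
$$h_S=-\frac{\hat C^{1/2}}N\sum_{i\notin S}z_i,\qquad D_S=-\frac1N\hat C^{1/2}\sum_{i\notin S}(z_iz_i^\top-I)\,\hat C^{1/2}+h_Sh_S^\top.\tag{6}$$
Call a subset *regular* if
$$\|C-I\|\le p^{-1/9},\qquad\|\bar u\|\le\theta_0+1,\qquad\|h_S\|+\|D_S\|\le A\epsilon .$$
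For a large constant $A$, the true subset is whp regular.

### C.1 The likelihood ratio

Let $\mathbb Q$ be the law of $N$ real samples with parameters drawn from $\Pi$. Let $L_S$ be the density, relative to $\mathbb Q$, of the pool given $S$.

**Lemma C.1.** Uniformly over regular $S$,
$$L_S=e^{o(N)}\tilde L_S,\qquad \tilde L_S:=\pi^{-d/2}\exp\Big(-\frac\beta{2\pi}\|\Xi s\|_F^2\Big).$$

*Proof.* For $k$ real samples with moments $(u,C)$, let $\Omega_k(u,C)$ be their marginal density under $\Pi$ divided by their maximized Gaussian likelihood. The generator is the maximum-likelihood fit to $S$, and Gaussian log-densities are quadratic. Therefore
$$L_S=\frac{\Omega_n(\hat\mu_S,\hat C_S)}{\Omega_N(\bar u,C)}\,e^{-N\,\mathrm{KL}_S},\qquad \mathrm{KL}_S=\mathrm{KL}\big(\mathcal N(\bar u,C)\,\|\,\mathcal N(\hat\mu_S,\hat C_S)\big).$$
The normal–Wishart integral gives
$$\log\Omega_k=\gamma(k+\nu)-\gamma(\nu)+\frac p2\log\frac\kappa{\kappa+k}+\psi_k,\qquad \gamma(a)=\log\Gamma_p(a/2)-\frac{ap}2\log\frac a{2e}.$$
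Here $\Gamma_p$ is the multivariate gamma function, and
$$\psi_k=\frac k2\log\det C-\frac{k+\nu}2\log\det\Psi_k,\qquad \Psi_k=C+\frac{\nu(I-C)+\frac{\kappa k}{\kappa+k}uu^\top}{k+\nu}.$$
For $a\asymp N$, Stirling's formula gives $\gamma(a)=\mathrm{const}_p-\frac d2\log a+O(p)$. So the deterministic terms contribute $\frac d2\log\frac1\pi+o(N)$ to $\log L_S$.

Suppose $\|C-I\|\le1/2$ and $\|u\|=O(1)$. Expanding the determinant gives $\psi_n-\psi_N=O(p+p\nu^2/N)=o(N)$ at equal arguments. The gradient of $\psi_n$ in $C$ is $\frac n2(C^{-1}-\Psi_n^{-1})$, and its gradient in $u$ has norm $O(p)$. Hence
$$|\mathrm d\psi_n|\le O(\nu)\big(\|\mathrm dC\|_*+\|\mathrm du\|\big).\tag{7}$$
Moving from $(\bar u,C)$ to $(\hat\mu_S,\hat C_S)$ thus costs $O(\nu p\epsilon)=o(N)$.

Finally, regularity gives $\|D_S\|_F=O(1)$. Taylor expansion and (5) yield
$$N\,\mathrm{KL}_S=\frac N4\|D_S\|_F^2+o(N)=\frac\beta{2\pi}\|\Xi s\|_F^2+o(N).\qquad∎$$

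### C.2 The second moment

Two subsets $S,S'$ have overlap $r=\langle s,s'\rangle$ and divide the indices into four cells. With $\tilde y_i=(1,y_i)$, define their *imbalance* as
$$\iota=\frac1N\max_{\text{cells }J}\Big\|\sum_{i\in J}(\tilde y_i\tilde y_i^\top-I)\Big\|.$$

**Lemma C.2.** Uniformly in $S,S'$,
$$\mathbb E_{\mathbb Q}\,\tilde L_S\tilde L_{S'}\le e^{o(N)}(1-\beta^2r^2)^{-d/2}.$$
For each $\delta>0$, restricting the expectation to $\{\iota>\delta\}$ improves this bound by a factor $e^{-c_\delta N}$, where $c_\delta>0$.

*Proof.* Under $\mathbb Q$, the $y_i$ have the law of the whitened columns of a standard Gaussian matrix $Z$. These columns are independent of the empirical mean and covariance of $Z$. At the cost of a factor $1+o(1)$, we may therefore restrict those moments to be within $p^{-1/4}$ of $(0,I)$. On that event,
$$\|\Xi s\|_F^2\ge\frac{1-o(1)}2\Big\|\sum_is_iz_iz_i^\top\Big\|_F^2-o(N),\tag{8}$$
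and likewise for $s'$. After applying (8), drop the restriction.

Let $z^j\in\mathbb R^N$ be row $j$ of $Z$, and let $Z_{<j}$ collect the earlier rows. Let $A_j$ stack $Z_{<j}\operatorname{diag}(s)$ above $Z_{<j}\operatorname{diag}(s')$. Discarding diagonal entries in (8), it remains to bound $\pi^{-d}\,\mathbb EY$, where
$$Y=\prod_{j\ge2}e^{-a\|A_jz^j\|^2/2},\qquad a=\beta/\pi-o(1).$$
Successive Gaussian integration gives
$$\mathbb E\Big[Y\prod_{j\ge2}\det(I+aA_jA_j^\top)^{1/2}\,\Big|\,z^1\Big]=1.\tag{9}$$

We now control the determinants. For a nonempty cell $J$, let $\sigma_1,\dots,\sigma_p$ be the singular values of the columns $Z_J$, padded with zeros. The function $F_J=\big(\sum_j(\sigma_j-\sqrt{|J|})^2\big)^{1/2}$ is 1-Lipschitz in $Z_J$, and
$$\mathbb EF_J^2\le\mathbb E\big\|Z_JZ_J^\top-|J|I\big\|_F^2/|J|=p(p+1).$$
So $F_J\le p^{9/8}$ for all cells, except with probability $4e^{-p^{9/4}/4}$. This exception is negligible because $\pi^{-d}Y\le e^{O(N)}$. Outside it,
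$$\big\|Z_JZ_J^\top-|J|I\big\|_*\le2\sqrt{Np}\,F_J+F_J^2=O(Np^{5/8}).$$
Principal submatrices inherit this bound. The vectors $s,s'$ are constant on cells and have entries $O(N^{-1/2})$. Thus
$$\Big\|A_jA_j^\top-\begin{pmatrix}1&r\\r&1\end{pmatrix}\otimes I_{j-1}\Big\|_*=O(p^{5/8}).$$
On positive semidefinite matrices, $\log\det(I+\cdot)$ is 1-Lipschitz in nuclear norm. The product of determinants in (9) is therefore $e^{o(N)}\big((1+a)^2-a^2r^2\big)^{d/2}$. This proves the first claim.

Suppose $\iota>\delta$, and the moments of $Z$ satisfy the restriction above. Then for some cell $J$ and some $e$ in a fixed $\frac14$-net of the sphere,
$$\Big|\sum_{i\in J}\langle e,z_i\rangle\Big|>\frac{\delta N}6\qquad\text{or}\qquad\Big|\sum_{i\in J}\big(\langle e,z_i\rangle^2-1\big)\Big|>\frac{\delta N}6 .$$
The net has at most $9^p=e^{o(N)}$ points. The right side of (8) is rotation invariant, so we may take $e=e_1$ before discarding diagonal entries. The displayed event then depends only on $z^1$, and it has probability at most $e^{-c_\delta N}$ by Bernstein's inequality. Apply (9) again. ∎

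### C.3 Verification is impossible

Assume $\Lambda(r)<0$ for $r\ne0$. Let $S'$ be a fresh draw from the posterior of $S$ given $U$. It is whp regular, because $(S',U)$ has the law of $(S,U)$.

Let $L$ be the average of $L_S$ over all subsets. The triple $(S,S',U)$ has density $L_SL_{S'}/L$ relative to two independent uniform subsets and $\mathbb Q$. Under the true law, $\mathbb P(L<e^{-\sqrt N})\le e^{-\sqrt N}$.

Two uniform subsets have overlap $r$ with probability at most
$$\exp\big\{-N\big[\pi\,\mathrm{kl}(\pi+\beta r\|\pi)+\beta\,\mathrm{kl}(\pi-\pi r\|\pi)\big]+o(N)\big\}.$$
Lemmas C.1 and C.2 therefore give
$$\mathbb P(|r|\ge\delta)\le o(1)+e^{N\max_{|r|\ge\delta}\Lambda(r)+o(N)},\qquad \mathbb P(\iota>\delta)\le o(1)+e^{-c_\delta N+o(N)}.$$
Hence
$$r\to0\qquad\text{and}\qquad\iota\to0.\tag{10}$$

If $a,a'$ are conditionally i.i.d. given $U$, and $b=b(U)$ has norm at most one, then
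$$\mathbb E\langle b,a\rangle^2\le\mathbb E\big\|\mathbb E[aa^\top\mid U]\big\|_F\le\big(\mathbb E\langle a,a'\rangle^2\big)^{1/2}.\tag{11}$$
Take $a=s$ and $b=q/\sqrt N$, conditioning on any internal randomness of the verifier. This proves $\phi-\rho\to0$.

### C.4 The pooled classifier cannot be improved

Let $w_*=\Sigma^{-1}\mu$. We show that every unit vector $b=b(U)$ satisfies
$$\langle b,w_*-w_{\rm pool}\rangle=o_P(\epsilon).\tag{12}$$

**Reduction to two posterior draws.** Given $(S,U)$, conjugacy gives
$$\Sigma^{-1}\sim\mathrm{Wishart}\Big(n+\nu,\frac{\Psi_n^{-1}}{n+\nu}\Big),\qquad \mu\mid\Sigma\sim\mathcal N\Big(\frac{n\hat\mu}{n+\kappa},\frac{\Sigma}{n+\kappa}\Big),$$
with $\Psi_n$ evaluated at $(\hat\mu,\hat C)$. For regular $S$, the variable $\langle b,w_*\rangle$ thus has conditional variance $O(1/n)$ and mean $\langle b,w_{\rm real}\rangle+O(\nu/n)$. Both $n^{-1/2}$ and $\nu/n$ are $o(\epsilon)$. Also,
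$$w_{\rm real}-w_{\rm pool}=\hat C^{-1}(h_S-D_SC^{-1}\bar u)=e_S+o(\epsilon),\qquad e_S:=h_S-D_S\bar u .$$
Apply (11) to the bounded vector $\epsilon^{-1}e_S\mathbf 1_{S\text{ regular}}$. It then suffices to prove
$$\langle e_S,e_{S'}\rangle=o_P(\epsilon^2).\tag{13}$$

**Resampling the error.** Put $\alpha_i=1-z_i^\top\mu$ off $S$ and $\alpha_i=0$ on $S$. Whp $\|\alpha\|\asymp\sqrt N$. Let $a=\alpha/\|\alpha\|$, and let $\zeta$ be the projection of $\sum_{i\notin S}a_iz_i$ onto $\mu^\perp$. By (6),
$$e_S=-\frac1N\sum_{i\notin S}(\alpha_iz_i+\mu)+o_P(\epsilon)=-\frac{\|\alpha\|}N\zeta+o_P(\epsilon).\tag{14}$$
The second equality holds because the component along $\mu$ is a centered average of size $O_P(N^{-1/2})$.

Condition on $\mu,\Sigma,S,\alpha$ and the real samples. Then $\zeta$ is standard Gaussian on $\mu^\perp$, independent of the remaining Gaussian components of the $z_i$. Replace it by an independent copy $\zeta^\circ$, obtaining
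$$U^\circ=U+\mathsf k\,a^\top,\qquad \mathsf k=\hat C^{1/2}(\zeta^\circ-\zeta).$$
The two pools are conditionally exchangeable, and $\zeta$ is independent of $U^\circ$ given $\mu$. Whp $\|\mathsf k\|=O(\sqrt p)$.

**Stability of the posterior.** Call $S'$ *good for $U$* if it is regular and $|r|+\iota\le\delta_p$. By (10), if $\delta_p\to0$ slowly enough, good subsets carry posterior mass $1-o_P(1)$. The following estimates hold uniformly over good subsets, on an event of probability tending to one.

Summing over the two cells in $S^c$ gives
$$\Big\|\sum_{i\notin S}s_i'\tilde y_i\tilde y_i^\top\Big\|=O\big((|r|+\iota)\sqrt N\big)=o(\sqrt N).$$
On $S^c$, $\alpha_i$ is a linear function of $\tilde y_i$ whose coefficient vector has bounded norm. Consequently,
$$\langle s',a\rangle=o(1),\qquad\Big\|\sum_is_i'a_i(u_i-\bar u)\Big\|=o(1).$$

Now differentiate along the segment from $U$ to $U^\circ$. Let $\bar a=O(N^{-1/2})$ be the average entry of $a$. The derivative of $u_i-\bar u$ is $(a_i-\bar a)\mathsf k$. Throughout the segment,
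$$\Big\|\sum_is_i'(a_i-\bar a)(u_i-\bar u)\Big\|=o(1),$$
because centering $a$ and moving the pool each add only $O(\epsilon)$. By (5),
$$\|\dot h_{S'}\|+\|\dot D_{S'}\|_*=o(\epsilon),\qquad\|\dot{\bar u}\|+\|\dot C\|_*=O(\epsilon).\tag{15}$$
In particular, $e_{S'}$ changes by $o(\epsilon)$.

The unnormalized posterior log-weight of $S'$ is $\psi_n(\hat\mu_{S'},\hat C_{S'})-N\,\mathrm{KL}_{S'}$. By (7), its first term changes by $O(\nu\epsilon)=o(p)$. For the second term, write
$$2\,\mathrm{KL}=-\operatorname{tr}\big[(C+D)^{-1}D\big]+\log\frac{\det(C+D)}{\det C}+h^\top(C+D)^{-1}h .$$
Its gradients in $h$ and $D$ have norm $O(\epsilon)$, and its gradient in $C$ has operator norm $O(\epsilon^2)$. By (15), $N\,\mathrm{KL}_{S'}$ changes by $o(N\epsilon^2)=o(p)$.

By exchangeability, the same estimates hold for subsets good for $U^\circ$. Summing their weights shows that the posterior normalizer at $U^\circ$ is at most $e^{o(p)}$ times the normalizer at $U$. Hence, on subsets good for $U$,
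$$\mathrm{post}_U(S')\le e^{o(p)}\,\mathrm{post}_{U^\circ}(S').\tag{16}$$

**Conclusion.** Since $\zeta$ is independent of $U^\circ$ given $\mu$, for every $\delta>0$,
$$\mathbb E\;\mathrm{post}_{U^\circ}\Big\{S':|\langle\zeta,e_{S'}(U^\circ)\rangle|>\delta\sqrt p\,\|e_{S'}(U^\circ)\|\Big\}\le2e^{-\delta^2p/2}.$$
This bound absorbs the factor in (16). A posterior draw given $U$ therefore satisfies $\langle\zeta,e_{S'}\rangle=o_P(\sqrt p\,\epsilon)$. With (14), this proves (13) and hence (12).

Let $w$ be any blind learner. Apply (12) to an orthonormal basis of $\mathcal P=\operatorname{span}(w,w_{\rm pool})$. This gives
$$\operatorname{dist}(w_*,\mathbb Rw)\ge\operatorname{dist}(w_*,\mathcal P)\ge\|w_*-w_{\rm pool}\|-o_P(\epsilon)\ge\operatorname{dist}(w_*,\mathbb Rw_{\rm pool})-o_P(\epsilon).$$
Euclidean distances and $\Sigma$-distances agree up to a factor $1+o_P(1)$. Test error increases with the $\Sigma$-angle to $w_*$. Thus $\mathcal R(w)\ge\mathcal R(w_{\rm pool})-o_P(1)$, and Lemma A.3 completes the proof of Theorem 4.3. ∎

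### C.5 Proofs of the corollaries

**Corollary 4.4.** Here $\pi=\beta=1/2$ and $c=4x$. Theorem 4.2 applies when $c<1/4$. When $c\ge1/4$, power series expansion gives
$$\Lambda(r)\le\sum_{k\ge1}\frac{r^{2k}}{2k}\Big(\frac1{4^{k-1}}-\frac1{2k-1}\Big).$$
The first coefficient is zero and all the others are negative. So Theorem 4.3 applies. ∎

**Corollary 4.5.** Here $1/(2c)=\pi/(4x)$. Put $\tau=\beta r$. For $\pi<1/2$, the Kearns–Saul (1998) inequality, in its dual form, states that
$$\mathrm{kl}(\pi+\tau\|\pi)\ge\tau^2\,\frac{\log(\beta/\pi)}{1-2\pi}.$$
Convexity gives $-\log(1-\tau^2)\le\tau^2\beta^{-2}\log(1/\pi)$. So $\Lambda(r)<0$ for all $r\ne0$ whenever $4x\beta^2\log(\beta/\pi)>\log(1/\pi)$. For $x>1/4$, this holds when $\pi$ is small.

For $x<1/4$, keep the $n$-subset $S'$ that minimizes $\|\Xi s'\|_F$. This verifier has $\phi-\rho=r$. It is affine invariant, so we may analyze it under $\Pi$. By (5) and (6), the true subset satisfies $\|\Xi s\|_F^2=(\pi+o_P(1))d$. Hence
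$$\log\tilde L_{S'}\ge\log\tilde L_S=N\Lambda_*+o_P(N),\qquad \Lambda_*=\frac\pi{4x}\Big(\log\frac1\pi-\beta\Big).$$
Markov's inequality and Lemmas C.1 and C.2 give
$$\mathbb P(r\le1-\delta)\le o(1)+\binom Nn\exp\Big\{N\Big(\max_{r\le1-\delta}\Lambda(r)-\Lambda_*\Big)+o(N)\Big\}.$$
For small $\pi$, the maximum is at most $\frac\pi{4x}\log\frac1\delta$. Also $\log\binom Nn\le N\pi(\log\frac1\pi+1)$. The exponential rate is thus at most
$$\Big(1-\frac1{4x}\Big)\pi\log\frac1\pi+O_{x,\delta}(\pi),$$
which is negative for small $\pi$. ∎

## D Particular Case: The Proportional Regime

We prove Theorem 4.6. The pool lies in the affine hull of the real samples, which has dimension $p_0=\min(p,n-1)$. The hypothesis implies $N\sqrt{\log N}=o(p_0^{3/2})$.

The projector $H$ is invariant under affine changes of coordinates on this hull. Choose uniformly rotated coordinates in which $\hat\mu=0$ and $\hat C=I_{p_0}$. The synthetic vectors are then i.i.d. standard Gaussian and independent of the real ones. The rows of the real data matrix, divided by $\sqrt n$, form a uniform orthonormal frame in $\mathbf 1^\perp\subset\mathbb R^n$. So each real vector is distributed as the first $p_0$ coordinates of $\sqrt{n-1}\,z/\|z\|$, where $z\sim\mathcal N(0,I_{n-1})$.

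Put $\tilde u_i=(1,u_i)$. Since $\sum_{i\in S}\tilde u_i\tilde u_i^\top=nI$,
$$H_{ii}=\tilde u_i^\top Q\tilde u_i,\qquad Q=\Big(nI+\sum_{j\notin S}\tilde u_j\tilde u_j^\top\Big)^{-1}.$$
The matrix $Q$ is independent of the real vectors, and $\|Q\|\le1/n$. Let $\tau=\operatorname{tr}Q\le1$ and $\delta=\sqrt{p_0\log N}/N$. Concentration of Gaussian quadratic forms and a union bound give, whp,
$$H_{ii}=\tau+O(\delta)\qquad\text{for all }i\in S.$$

For a synthetic index $j$, delete its term to obtain $Q_{-j}$. This matrix is independent of $u_j$, and $|\operatorname{tr}Q_{-j}-\tau|\le1/n$. The Sherman–Morrison formula gives, whp,
$$H_{jj}=\frac{\tilde u_j^\top Q_{-j}\tilde u_j}{1+\tilde u_j^\top Q_{-j}\tilde u_j}=\frac\tau{1+\tau}+O(\delta)\qquad\text{for all }j\notin S.$$
Finally, $\tau\ge(p_0+1)^2/\operatorname{tr}Q^{-1}\ge p_0/(2N)$ whp. The gap between the two groups is therefore at least $p_0^2/(8N^2)-O(\delta)$, which is positive for large $N$. ∎
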